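# One Simulator for Four Parties: A Short Security Proof of Trident's 4PC Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trident (Chaudhari, Rachuri and Suresh, NDSS 2020) rests on a four-party protocol (4PC) over $\mathbb Z_{2^\ell}$ that tolerates one malicious party. A multiplication costs three ring elements offline and three online. We give a short, complete proof of its security. One simulator serves for all four corruptions: it runs the corrupt party's own program on random messages and compares the adversary against it. The only probabilistic step is a counting argument.

Trident's amortized costs assume that its hash checks are postponed to the end, which Brüggemann and Schneider showed to be insecure. The same counting argument shows that changing the output round makes postponement secure, with no extra round.

## I. Introduction

Secure multiparty computation lets a few servers compute on data that none of them may see. With four servers and one corruption, active security is cheap, because two servers can compute each message and vouch for each other. Trident [1], building on Gordon, Ranellucci and Wang [2], uses this as the basis of a framework for private machine learning.

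*Our Setting:* The main theorem of [1] says that its protocol $\Pi_{\mathsf{4PC}}$ is correct, has the stated costs, and is secure with selective abort against one malicious party (Theorems III.1, III.2, F.1 and F.2 there). We prove it in the same model and from the same assumptions. The conversions, the machine learning protocols and the fair variant in [1] are separate from this theorem and are not treated here.

*Earlier Proofs:* The proof in [1] gives one simulator for the helper party and another for the evaluators, followed by a functionality and two simulators for each of several subprotocols. It leaves indistinguishability to the reader. The successor protocol Tetrad [3] is also analysed party by party, with sequences of hybrids.

*Postponed Checks:* The protocol boxes of [1] check each message on arrival, while the cost analysis postpones the checks to the end. Brüggemann and Schneider [4] showed that the postponed version leaks wire values, and they proposed a repair (see also [5]). No proof can therefore cover that version as it stands.

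### A. Our Contribution

1) *A Short Security Proof:* We prove the protocol secure as specified in its boxes (Section IV). The proof uses one simulator, one counting lemma and one intermediate experiment. It needs no functionalities for subprotocols, no dummy inputs and no separate simulation of early aborts.

2) *The Amortized Costs:* Checking on arrival takes one extra input round and three hashes per layer. Section V removes both by changing the output round, so the amortized costs claimed in [1] hold for a secure protocol. Section IV does not depend on this. We claim no priority for repairing Trident, and we do not compare our repair with that of [4].

| Protocol | Offline rounds | Online rounds | Cost beyond ring elements |
|---|---|---|---|
| $\Pi_{\mathsf{4PC}}$ (Section III) | $1$ | $\mathsf D+3$ | $3\mathsf D+13$ hashes |
| $\Pi_{\mathsf{post}}$ (Section V) | $1$ | $\mathsf D+2$ | $3$ hashes and $14\kappa$ bits |

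*Table I: Both protocols send the same number of ring elements. $\mathsf D$ is the multiplicative depth and $\kappa$ the security parameter.*

The underlying principles are known, and our contribution is the short argument that combines them. Reducing active to passive security by duplicating senders appears in Damgård, Orlandi and Simkin [6], and in the joint message passing of SWIFT [7] and Fantastic Four [8]. Privacy of padded messages against a cheating party appears in Araki et al. [9] and Pettai and Laud [10]. Fitting the last share to the output is standard and is used in [1]. Section V is a form of conditional disclosure of secrets [11], built from the keyed zero-sharing of Kolesnikov et al. [12].

## II. Preliminaries and Definitions

Parties $P_0,\dots,P_3$ communicate in synchronous rounds over private authenticated channels. We call $P_1,P_2,P_3$ the *evaluators* and take their indices cyclically in $\{1,2,3\}$. A malformed message counts as missing.

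A public circuit computes $f$ over $R=\mathbb Z_{2^\ell}$, where $\ell\ge1$. It has $\mathsf I$ inputs, $\mathsf O$ outputs, $\mathsf M$ multiplication gates and multiplicative depth $\mathsf D$. The same letter denotes a wire and its value.

The adversary $\mathcal A$ is polynomial-time, static, malicious and rushing, and it corrupts one party $P_c$. We assume a collision-resistant hash function and a pseudorandom function (PRF) $F$.

*a) Shared Key Setup:* The functionality $\mathcal F_{\mathsf{setup}}$ gives a PRF key to each set of at least two parties. The adversary may make it fail for any honest parties, who then abort. A set *samples* a value by evaluating $F$ under its key at a new public label. The functionality $\mathcal F_{\mathsf{Zero}}$ chooses uniform $\zeta_1,\zeta_2,\zeta_3\in R$ with sum $0$. It gives $\zeta_i$ to $P_i$ and all three to $P_0$.

In the security proofs, we replace $F$ by a random function under each key that $P_c$ does not hold. By PRF security, this change is indistinguishable.

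*b) Ideal Functionality:* $\mathcal F_{\mathsf{4PC}}$ collects the inputs, and sends $\bot$ to everyone if an input is invalid. Otherwise it gives their image $\mathsf{out}$ under $f$ to the ideal adversary, who names a set $B$ of honest parties. Members of $B$ receive $\bot$, and the other honest parties receive $\mathsf{out}$.

A protocol *securely realizes* $\mathcal F_{\mathsf{4PC}}$ if an efficient simulator with access to it can reproduce the view of $\mathcal A$, jointly with the honest outputs, up to computational indistinguishability.

## III. The 4PC Protocol

We restate the protocol of [1] with the messages separated from the checks.

### A. Sharing Semantics

Each wire $w$ carries a mask $\lambda_w=\lambda_{w,1}+\lambda_{w,2}+\lambda_{w,3}$ and a masked value $m_w$. Party $P_0$ holds the three mask shares. Evaluator $P_j$ holds $m_w$ and the two shares other than $\lambda_{w,j}$. Addition gates act locally on all four components. A wire is *fresh* if it is an input or the result of a multiplication.

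### B. Stages of the Protocol

Fig. 1 gives the protocol without its checks.

> **Protocol $\pi$**
>
> **Offline:**
> - For each fresh $w$ and each $j\in\{1,2,3\}$, the parties other than $P_j$ sample $\lambda_{w,j}$. If $w$ is an input of $P_j$, all four sample it instead. Thus each owner knows the masks of its inputs.
> - For each gate $z=xy$, call $\mathcal F_{\mathsf{Zero}}$ to get $\zeta_{z,1},\zeta_{z,2},\zeta_{z,3}$. For each $j$, parties $P_0$ and $P_{j-1}$ compute
> $$\gamma_{z,j}=\lambda_{x,j}\lambda_{y,j}+\lambda_{x,j}\lambda_{y,j+1}+\lambda_{x,j+1}\lambda_{y,j}+\zeta_{z,j-1},$$
> and $P_{j-1}$ sends it to $P_{j+1}$.
>
> **Online:**
> - *Input sharing.* The owner of input $v$ sends $m_v=v+\lambda_v$ to the evaluators.
> - *Evaluation, one round per layer.* For each gate $z=xy$ and each $j$, parties $P_{j+1}$ and $P_{j-1}$ compute
> $$\mu_{z,j}=\lambda_{z,j}+\gamma_{z,j}-\lambda_{x,j}m_y-\lambda_{y,j}m_x,$$
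> and $P_{j+1}$ sends it to $P_j$. Each evaluator sets $m_z=m_xm_y+\mu_{z,1}+\mu_{z,2}+\mu_{z,3}$.
> - *Output reconstruction.* For each output wire $o$, $P_{j+1}$ sends $\lambda_{o,j}$ to $P_j$, and $P_1$ sends $m_o$ to $P_0$. Everyone outputs $m_o-\lambda_o$.

*Fig. 1: The protocol without checks.*

Every value sent in $\pi$, except a masked input, is also held by a *witness* (Table II).

| Value | Sender | Receiver | Witness |
|---|---|---|---|
| $\gamma_{z,j}$ | $P_{j-1}$ | $P_{j+1}$ | $P_0$ |
| $\mu_{z,j}$ | $P_{j+1}$ | $P_j$ | $P_{j-1}$ |
| $\lambda_{o,j}$ | $P_{j+1}$ | $P_j$ | $P_0$ |
| $m_o$ | $P_1$ | $P_0$ | $P_2$ |

*Table II: Witnessed messages.*

The protocol $\Pi_{\mathsf{4PC}}$ is $\pi$ with two kinds of check:

- In each witnessed round, the witness sends the receiver a hash of its own version of that round's values.
- After the input round, the evaluators spend one round exchanging hashes of their lists of masked inputs.

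A party that sees a mismatch or misses a message *aborts*: it outputs $\bot$ and sends nothing more. The proofs are unchanged if each value is hashed separately.

### C. Correctness and Communication

**Theorem III.1 (Correctness).** *If everyone follows $\pi$, then all versions of each value agree, $m_w=w+\lambda_w$ on every wire, and everyone outputs the value of $f$. Hence $\Pi_{\mathsf{4PC}}$ is correct.*

*Proof.* The claim holds at the inputs and is preserved by addition. At a gate $z=xy$, the parties apply the same formulas to the same values, and $\sum_j\gamma_{z,j}=\lambda_x\lambda_y$. Therefore
$$m_z=(m_x-\lambda_x)(m_y-\lambda_y)+\lambda_z=z+\lambda_z.\qquad\blacksquare$$

**Theorem III.2 (Communication).** *Apart from $3\mathsf D+13$ hashes, $\Pi_{\mathsf{4PC}}$ sends:*

- *$3\mathsf M$ ring elements in one offline round;*
- *at most $3\mathsf I$ in one input round, which is followed by a round of hashes;*
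- *$3\mathsf M$ in $\mathsf D$ evaluation rounds, in which $P_0$ takes no part;*
- *$3\mathsf O$ to the evaluators and $\mathsf O$ to $P_0$ in one output round.*

*Proof.* Count the messages in Fig. 1. The four stages use $3$, $6$, $3\mathsf D$ and $4$ hashes. $\blacksquare$

Theorem III.2 of [1] prints $3\mathsf O$ for the last stage. Its protocol sends $4\mathsf O$ once $P_0$ is counted, as its Lemma B.3 records.

## IV. Security of the Construction

The corrupt party receives exactly as many ring elements as there are random elements hidden from it. The following lemma turns this count into privacy.

**Lemma IV.1 (Privacy).** *Run $\pi$ with an arbitrary corrupt $P_c$, reading its missing messages as $0$. Fix the honest inputs, the coins of $P_c$, and all that it obtains from $\mathcal F_{\mathsf{setup}}$ and $\mathcal F_{\mathsf{Zero}}$. Then the list of ring elements that $P_c$ receives before the output stage is uniform.*

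*Proof.* For $c=0$ the list is empty, so let $P_c$ be an evaluator. The remaining randomness consists of independent uniform elements, each matched with one received element:

| | Hidden element | Received element |
|---|---|---|
| honest input $v$ | $\lambda_{v,c}$ | $m_v$ |
| gate $z=xy$ | $\zeta_{z,c+1}$ | $\gamma_{z,c-1}$ |
| gate $z=xy$ | $\lambda_{z,c}$ | $\mu_{z,c}$ |

The execution thus defines a map from $R^N$ to $R^N$, for some $N$, taking the hidden list to the received list. It suffices to show that this map is injective, since it is then a bijection.

Suppose the received list is given. It determines every message that $P_c$ sends. Each $m_v$ determines $\lambda_{v,c}$. Now take the gates $z=xy$ in order of depth. The elements already recovered determine the mask shares of $x$ and $y$, and every honest version of $m_x$ and $m_y$. So $\gamma_{z,c-1}$ determines $\zeta_{z,c+1}$. This gives $\zeta_{z,c-1}=-\zeta_{z,c}-\zeta_{z,c+1}$, and hence $\gamma_{z,c}$. Finally, $\mu_{z,c}$ determines $\lambda_{z,c}$. $\blacksquare$

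**Theorem IV.2 (Security).** *In the $\{\mathcal F_{\mathsf{setup}},\mathcal F_{\mathsf{Zero}}\}$-hybrid model, $\Pi_{\mathsf{4PC}}$ securely realizes $\mathcal F_{\mathsf{4PC}}$ against a static malicious adversary corrupting any one party.*

*Proof.* The simulator is given in Fig. 2. It always asks for the output, even if it has already seen cheating.

> **Simulator $\mathcal S$**
>
> 1. *Setup.* Emulate $\mathcal F_{\mathsf{setup}}$ and $\mathcal F_{\mathsf{Zero}}$ for $\mathcal A$. With the same setup data, start a copy of $P_c$'s program in $\pi$, called the *shadow*. Let $B$ be the set of honest parties whose setup failed.
> 2. *Inputs.* Take the masked inputs $m_v$ that $\mathcal A$ sends to the first honest evaluator ($0$ if missing). Give the inputs $v=m_v-\lambda_v$ to the shadow and to $\mathcal F_{\mathsf{4PC}}$, which returns $\mathsf{out}$.
> 3. *Messages to the shadow.* Before the output stage, supply a uniform ring element for each one it expects. In the output stage, supply the unique shares that make it output $\mathsf{out}$.
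> 4. *Messages to $\mathcal A$.* When an honest party outside $B$ is due to send $P_c$ a value or its hash, use the shadow's version of that value.
> 5. *Aborts.* After each round, add to $B$ every honest party that was due a message from a member of $B$. Also add those to which $\mathcal A$ did not send the shadow's version of a value or hash that was due. At the end, send $B$ to $\mathcal F_{\mathsf{4PC}}$.
> 6. *Exception for unequal inputs.* If $\mathcal A$ sends an honest evaluator masked inputs that differ from the shadow's, do not yet add it to $B$ for this. Use those values in any hash it sends to $\mathcal A$ in the next round. After that round, add all honest evaluators to $B$.

*Fig. 2: The simulator for any corrupt party.*

Define an *intermediate experiment* by changing step 3 of the ideal one. The shadow now plays $P_c$ in a run of $\pi$ with three honest parties, who use their true inputs and never abort.

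*The intermediate and ideal experiments have the same distribution.* By Lemma IV.1, the shadow receives uniform elements before the output stage. It follows $\pi$, so by Theorem III.1 the shares it then receives make it output $\mathsf{out}$. This determines those shares.

*The intermediate and real experiments coincide unless a hash collision occurs.* Run both on the same randomness, and call the values in the intermediate run of $\pi$ *correct*. We show by induction on rounds that:

- $\mathcal A$ has the same view in both experiments;
- $B$ is the set of honest parties that have aborted in the real one;
- the other honest parties hold correct values, except that unequal masked inputs may be held until the input check.

Consider a witnessed round. Honest parties outside $B$ send correct values and hashes. By Theorem III.1 the shadow's versions are the same, so step 4 reproduces the view of $\mathcal A$.

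An honest receiver hears from a sender and a witness, at most one of whom is corrupt. If a message is missing, it aborts. If both are correct, it continues with the correct values. If one is wrong, the other is correct, so it aborts unless there is a collision. This is step 5.

The two input rounds are likewise described by steps 4 and 5 when no masked input of $\mathcal A$ differs from the shadow's. Otherwise, some honest evaluator has aborted or two of them hold different lists. Every remaining honest evaluator then misses a hash or receives one from an honest peer with a different list. Barring a collision they all abort, as in step 6.

At the end, in both experiments, the parties in $B$ output $\bot$ and the other honest parties output $\mathsf{out}$. The joint run is efficient, so a collision has negligible probability. $\blacksquare$

## V. Postponing the Checks

To see the problem found in [4], let $P_1$ add $1$ to $\mu_{z,3}$, and let $u=zw$ be a later gate with $w$ an honest input. The versions of $\mu_{u,1}$ held by $P_2$ and $P_3$ then differ by $\lambda_{w,1}$. Party $P_1$ sees one version and a postponed hash of the other, so it can test guesses for $w$.

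Lemma IV.1 shows that nothing leaks before the hashes are sent. It therefore suffices to make the last round useless to a party that has cheated.

The protocol $\Pi_{\mathsf{post}}$ keeps the offline phase and its check. It runs input sharing and evaluation without hashes, aborting only on missing messages. It then runs Fig. 3 for each receiver $P_r$, $r\in\{0,1,2,3\}$, in parallel, with the following notation:

- $T_i$ is evaluator $P_i$'s list of the $m_w$ over all fresh wires.
- $s_r\in R^{\mathsf O}$ is the vector of output shares that $P_r$ lacks, and $P_d$ is its sender in Table II.
- $F_{ij}$ is the PRF under the key of $\{P_i,P_j\}$, which $\pi$ does not use. Long inputs are hashed first, and outputs are cut to the required length.
- $G:\{0,1\}^\kappa\to R^{\mathsf O}$ is a pseudorandom generator, such as $F$ in counter mode.

> **Output round towards $P_r$**
>
> 1. Each evaluator $P_i$ computes two $\kappa$-bit strings
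> $$(a_i,b_i)=F_{i,i+1}(0,r,T_i)\oplus F_{i,i-1}(0,r,T_i).$$
> 2. Each evaluator $P_i\ne P_r$ sends $t_i=b_i\oplus F_{ir}(1,r,s_r)$, using its own version of $s_r$. In addition, it sends $e=s_r+G(a_d)$ if $i=d$, and $a_i$ otherwise.
> 3. $P_r$ computes $s=e-G\big(\bigoplus_{i\ne d}a_i\big)$, and sets $t_r=b_r$ if it is an evaluator. It reconstructs the output from $s$ if
> $$t_1\oplus t_2\oplus t_3=\bigoplus_{i\in\{1,2,3\}\setminus\{r\}}F_{ir}(1,r,s).$$
> If this test fails or a message is missing, it aborts.

*Fig. 3: Releasing the output only when the evaluators agree.*

**Theorem V.1.** *$\Pi_{\mathsf{post}}$ is correct and securely realizes $\mathcal F_{\mathsf{4PC}}$ in the model of Theorem IV.2. It sends as many ring elements as $\Pi_{\mathsf{4PC}}$ in each stage, plus three hashes and $14\kappa$ bits in total. It takes one offline round and $1+\mathsf D+1$ online rounds.*

*Proof.* Party $P_0$ receives five $\kappa$-bit strings and each evaluator receives three, which gives the costs. If $T_1=T_2=T_3$, every PRF value in step 1 occurs twice, so the pairs $(a_i,b_i)$ XOR to zero. This gives correctness.

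*Before the last round.* The simulator follows Fig. 2, but produces no online hashes and omits step 6. In the online phase it adds a party to $B$ only for a missing message. The offline check is simulated as before.

An abort only withholds later messages. So the ring elements that $\mathcal A$ receives are among those it would receive in $\pi$ from parties that never abort. These are uniform by Lemma IV.1, however $\mathcal A$ behaves. The simulation so far is thus exact, barring a collision.

Call the run *clean* if $B$ contains no evaluator and every online message of $\mathcal A$ so far equals the shadow's. The simulator can tell whether this holds.

*Clean runs.* Here $\pi$ has been followed. By Theorem III.1, the honest evaluators hold a common list $T$, and $\mathsf{out}$ determines $s_c$ as in step 3 of Fig. 2.

If $P_c$ is an evaluator, the shadow holds $T$ and the other vectors $s_r$. So $\mathcal S$ executes Fig. 3 exactly as the honest parties would, and adds those who abort to $B$. If $c=0$, the honest parties all accept. The pairs $(a_i,b_i)$ used towards $P_0$ are then a uniform XOR-sharing of zero whatever $T$ is, so $\mathcal S$ samples them and computes the messages to $\mathcal A$.

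It remains to check that accepted values are right. For an honest $P_r$, choose an honest evaluator $P_i\ne P_r$. If $s\ne s_r$, the test contains $F_{ir}(1,r,s)$, which is uniform and independent of its other terms. It then passes with probability $2^{-\kappa}$.

*Other runs.* Either an honest evaluator has aborted, or two honest evaluators hold different lists. Indeed, if none has aborted, consider the first online deviation of $\mathcal A$. It either gives two honest evaluators different masked inputs, or adds some $\delta\ne0$ to some $\mu_{z,c-1}$. The latter shifts $m_z$ by $\delta$ at $P_{c-1}$ and leaves it correct at $P_{c+1}$.

For the analysis, give each aborted evaluator a dummy list unlike any other. Every honest evaluator $P_i$ now has an honest peer $P_j$ with $T_j\ne T_i$. The value $F_{ij}(0,r,T_i)$ is hidden from $\mathcal A$ and is used only in $P_i$'s pair for receiver $r$. Hence the honest pairs, over all receivers, are independent and uniform.

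Each honest receiver therefore misses a message or tests an equation containing an independent uniform $b_i$. It aborts except with probability $2^{-\kappa}$. Meanwhile $\mathcal A$ receives only uniform strings and at most one vector $e$, padded by $G$ on a uniform seed that it never sees. So $\mathcal S$ sends uniform messages for the evaluators outside $B$, and then puts all honest parties in $B$. This is indistinguishable from the real round by the security of $G$. $\blacksquare$

## VI. Conclusion

The security of Trident's 4PC protocol follows from two facts. The messages to a corrupt party are a bijective image of the randomness hidden from it, and an honest party vouches for every value it must send. The first fact survives cheating, so it also permits postponed checks once the last round is protected. A natural next question is whether the share conversions of [1] admit an equally short treatment.

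## References

[1] H. Chaudhari, R. Rachuri and A. Suresh, "Trident: Efficient 4PC framework for privacy preserving machine learning," NDSS 2020.

[2] S. D. Gordon, S. Ranellucci and X. Wang, "Secure computation with low communication from cross-checking," ASIACRYPT 2018.

[3] N. Koti, A. Patra, R. Rachuri and A. Suresh, "Tetrad: Actively secure 4PC for secure training and inference," NDSS 2022. arXiv:2106.02850.

[4] A. Brüggemann and T. Schneider, "When trying to catch cheaters breaks the MPC: Breaking and fixing delayed consistency checks in Trident, Fantastic Four, SWIFT, and Quad," EUROCRYPT 2026. ePrint 2026/234.

[5] E. Baum, "To catch a cheater: Some notes on the malicious (in)security of ORQ," ePrint 2026/1152.

[6] I. Damgård, C. Orlandi and M. Simkin, "Yet another compiler for active security or: Efficient MPC over arbitrary rings," CRYPTO 2018.

[7] N. Koti, M. Pancholi, A. Patra and A. Suresh, "SWIFT: Super-fast and robust privacy-preserving machine learning," USENIX Security 2021.

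[8] A. Dalskov, D. Escudero and M. Keller, "Fantastic Four: Honest-majority four-party secure computation with malicious security," USENIX Security 2021.

[9] T. Araki, J. Furukawa, Y. Lindell, A. Nof and K. Ohara, "High-throughput semi-honest secure three-party computation with an honest majority," ACM CCS 2016.

[10] M. Pettai and P. Laud, "Automatic proofs of privacy of secure multi-party computation protocols against active adversaries," ePrint 2014/240.

[11] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," STOC 1998.

[12] V. Kolesnikov, N. Matania, B. Pinkas, M. Rosulek and N. Trieu, "Practical multi-party private set intersection from symmetric-key techniques," ACM CCS 2017.
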